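# Biplane Graphs and Local Matchings between Triangulations of Planar Point Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

It is known that the edges of two triangulations $T_1,T_2$ of a planar point set can be perfectly matched so that matched edges coincide or cross. We show that, if no three points are collinear, the crossing pairs can be chosen close together in either of two senses. There is a perfect matching in which every crossing point forms an empty triangle with one endpoint of each of its two edges. There is also a perfect matching, possibly a different one, in which every crossing pair has an endpoint on each edge at distance at most two in $T_1\cup T_2$. This answers, for edges, a question of Cheng and Xu on stronger matching theorems. Both results follow from new bounds on the size of a union of two plane graphs. The first also strengthens the assignment lower bound for the minimum weight triangulation.

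## 1 Introduction

Matchings between bases are a basic tool for comparing the solutions of a discrete optimization problem. Cheng and Xu [CX95] studied *constrained independence systems*, in which all bases have the same size and all circuits have two elements. They proved that any two bases have a perfect matching in which each pair is identical or forms a circuit. For two triangulations of a planar point set, this gives a perfect matching in which matched edges coincide or cross. We call this a *crossing matching*. Its existence was found independently in [AART95], and the joint paper [AAC+96] extends the theorem to general independence systems.

For triangles more is known: matched triangles can be required to overlap and to share a vertex [CX95, Theorem 6]. The edge theorem says nothing of this kind, and we know of no later result that does. Cheng and Xu asked whether stronger matching theorems exist. For abstract systems their theorem cannot be improved (Section 3.1), but we show that for triangulations it can.

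Two crossing edges cut their convex hull into four triangles, which we call *quarters*. Let $T_1,T_2$ be triangulations of a point set with no three points collinear and with $i$ points in the interior of its convex hull. We prove the following.

* There is a crossing matching in which every crossing pair has an empty quarter.
* There is a crossing matching in which, for every crossing pair, an endpoint of one edge and an endpoint of the other are adjacent or have a common neighbor in $T_1\cup T_2$.
* If $\max\{0,\lfloor i/2\rfloor-3\}$ edges on each side may stay unmatched, then every crossing pair can have an empty quarter whose outer side is an edge of $T_1\cup T_2$.

For triangulations of bounded degree, the second statement leaves only a bounded number of possible partners for each edge, even when the number of crossings is quadratic.

As in [CX95], we use the König–Hall theorem. There, a violation of Hall's condition would give a plane graph with too many edges, and Euler's formula ends the proof. Here it gives a graph that may have many crossings, and we must show that this graph is still no larger than a triangulation. We do this by discharging. Moving charge along strips of quadrilateral cells is an idea of Ackerman and Tardos [AT07], and our charge identity is a variant of theirs and of the Density Formula [KKK+24]. The additional ingredient is a turning-angle argument around each component of the uncrossed edges.

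Section 2 proves the bounds for unions of two plane graphs. Section 3.1 derives the matching theorems and gives examples that limit further strengthening. Section 3.2 treats the minimum weight triangulation, and Section 4 discusses related work and open questions.

## 2 Biplane graphs

Let $S$ be a set of $n\ge3$ points in the plane, no three collinear, and let $E(S)$ be the set of segments joining two of them. Let $h$ be the number of convex hull edges and let $i=n-h$. A triangulation is a maximal non-crossing subset of $E(S)$. Every triangulation has
$$N=3n-3-h$$
edges.

If $ac$ and $bd$ cross at $x$, the *quarters* of the crossing are the triangles $abx$, $bcx$, $cdx$, $dax$. Their *bases* are $ab$, $bc$, $cd$, $da$. A quarter is *empty* if its interior contains no point of $S$. The *distance* of two edges in a graph is the least length of a path from an endpoint of one to an endpoint of the other, and is infinite if there is no such path. A set $G\subseteq E(S)$ is *biplane* [GHK+15] if its edges can be given two colors so that crossing edges differ in color.

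**Theorem 1** *Let $G\subseteq E(S)$ be biplane. Suppose that $G$ contains all hull edges and has at least one crossing.*

*(a) If no crossing of $G$ has an empty quarter, then $|G|\le N-3$.*

*(b) If any two crossing edges of $G$ have distance at least three in $G$, then $|G|\le N-3$.*

*(c) If no crossing of $G$ has an empty quarter whose base is in $G$, then $|G|\le N-3+\lfloor i/2\rfloor$.*

The proof occupies the rest of this section. All notions in the theorem depend only on the orientations of triples of $S$. After a small perturbation we may therefore assume that no two edges are parallel.

### 2.1 Cells, runs and islands

Let $U$ be the set of uncrossed edges of $G$. Since $G$ is biplane, exactly two edges pass through each crossing point. Placing a node at each crossing turns $(S,G)$ into a plane graph $D$. An edge of $D$ is of one of three kinds:

* an edge of $U$;
* a *stub*, which joins a point of $S$ to a crossing;
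* a *link*, which joins two crossings.

The *far edge* of a stub is the edge of $G$ that crosses it at its end. The *rails* of a link are the two edges of $G$ that cross it at its ends. The rails are distinct and have the same color.

The bounded faces of $D$ are *cells*. A cell has one *outer* boundary walk and possibly some *inner* boundary walks. An isolated point counts as an inner walk without corners. Sides and corners of walks are counted with multiplicity. A corner is a *vertex corner* or a *crossing corner*, according to its node. If its angle in the cell is $\theta\in(0,2\pi]$, its *turn* is $t=\pi-\theta$.

**Fact.** Every turn is less than $\pi$, and the turn at a crossing corner is positive. The turns along an outer walk sum to $2\pi$, so an outer walk has at least three corners. The turns around the unbounded face of a connected plane straight-line graph with at least one edge sum to $-2\pi$. □

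On a walk that has a crossing corner, a *run* is a maximal sequence of consecutive vertex corners. The corners of a run are joined by edges of $U$, and the run has a stub at each end. Suppose a walk has $q$ crossing corners, $p$ runs and $j$ sides in $U$, where $p=0$ if $q=0$. Then $q-p$ of its sides are links. We give it the *charge*
$$3q+5p+2j-12\ \text{ if it is outer},\qquad 3q+5p+2j+12\ \text{ if it is inner}.$$

An *island* is a component of the plane graph $(S,U)$ other than the one containing the hull edges. It may be a single point. Let $k$ be the number of islands, so that $k\le i$. Let $\varphi$ be the number of bounded faces of $(S,U)$.

**Lemma 1** *The total charge is $2(N-|G|)+6k-6\varphi$.*

**Proof** Let $X$ be the number of crossings. Summing over all walks gives $\sum q=4X$ and $\sum j=2|U|-h$. Each run has two ends and each stub has two sides, so $\sum p$ is the number of stubs, which is $2(|G|-|U|)$.

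The graph $D$ has $n+X$ nodes and $|G|+2X$ edges. Each of its components, except that of the hull, gives one inner walk. By Euler's formula, the number of outer walks minus the number of inner walks is $|G|+X-n+1$. The total charge is therefore
$$12n-12-2|G|-6|U|-2h=2(N-|G|)+6(n-1-|U|).$$
Euler's formula for $(S,U)$ gives $n-1-|U|=k-\varphi$. □

In view of Lemma 1, we want to collect six units of charge for each island. Let $R$ be a run, and let $x,x'$ be the crossing corners just before and after it, possibly the same corner. The *bend* of $R$ is
$$\tau(R)=2\pi-t(x)-t(x')-\sum_{v\in R}t(v).$$
It measures the rotation from the far edge of one stub of $R$ to the far edge of the other. We call these two edges the far edges of $R$. The *demand* of $R$ is
$$
\begin{cases}
0&\text{if }\tau(R)\le0,\\
2&\text{if }0<\tau(R)<\pi,\\
4&\text{if }\pi\le\tau(R)<2\pi,\\
6&\text{if }\tau(R)\ge2\pi.
\end{cases}
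$$

Regard an island as a plane graph on its own, and call the boundary walk of its unbounded face its *shore*. If no stub leaves the island into that face, the shore is an inner walk of a cell. If $s\ge1$ stubs do, they cut the shore into $s$ cyclically ordered runs, the *runs of the island*. Consecutive runs share a stub, and hence a far edge. No run belongs to two islands.

**Lemma 2** *If an island has runs, then their bends sum to $2\pi$ and their demands sum to at least $6$.*

**Proof** The turns at the vertex corners of the $s$ runs sum to $s\pi-2\pi$. For a single point this is clear. For any other island, the shore has total turn $-2\pi$, and each stub splits a corner and so adds $\pi$.

At the other end of each stub, the two crossing corners beside it have turns summing to $\pi$. Hence the bends sum to $2\pi s-(s\pi-2\pi)-s\pi=2\pi$.

If some bend is at least $2\pi$, its demand is $6$. Otherwise every run with positive bend $\tau$ has demand greater than $2\tau/\pi$. The sum of the demands is then an even number greater than $4$. □

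### 2.2 Redistributing the charge

A *box* is a cell without inner walks that is bounded by four links. It is a convex quadrilateral, and its opposite links have the same rails. A *port* is an occurrence of a link on a walk of a cell that is not a box.

Start at a port, cross its link, and continue through boxes from each link to the opposite one. This moves monotonically along the two rails, so it ends at another port. We say that the two ports are joined by a *strip*, which may contain no box. The strips divide the ports into pairs.

A port is *wide* if the turns at its two ends sum to less than $\pi$, and *narrow* if they sum to more than $\pi$. Equality does not occur, because the rails are not parallel. Passing to the other side of a link, or to the opposite link of a box, replaces this sum $\sigma$ by $2\pi-\sigma$. Along a strip this happens an odd number of times. So every strip has one wide and one narrow port.

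A cell has *type* $(q,j)$ if it has no inner walk and its outer walk has exactly one run, $q$ crossing corners and $j$ sides in $U$. It then has charge $3q+2j-7$ and $q-1$ ports. Cells of types $(2,0)$, $(3,0)$ and $(4,0)$ are called *tips*, *kites* and *pentagons*, respectively. The single port of a tip is narrow. A pentagon has a middle port and two side ports.

In Section 2.3 we shall declare certain strips *active*. For now we assume only the following.

**Condition (1).** No cell has type $(1,1)$.

**Condition (2).** The strip of every tip is active, and no active strip has its wide port on a kite.

The charge is moved in three steps.

1. Along each active strip, the walk with the wide port pays $1$ to the walk with the narrow port.
2. Each inner walk pays $6$ to the outer walk of its cell.
3. Each walk gives a non-negative integer *share* to each of its runs. An inner walk that is a shore gives $6$ to its island.

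A walk has at most $q-p$ ports. After Step 1 it therefore holds at least
$$2q+6p+2j-12\ \text{ if it is outer},\qquad 2q+6p+2j+12\ \text{ if it is inner}.\tag{1}$$

Call a pentagon *poor* if it pays through both side ports, while its middle port is narrow and belongs to an inactive strip. When we list the corners of a walk, the letter $u$ denotes vertex corners and the letter $x$ denotes crossing corners.

**Lemma 3** *Under Conditions (1) and (2), the shares can be chosen with the following properties.*

*(i) Every walk ends with non-negative charge, with one exception: an outer walk with $q=0$ whose cell has no inner walk ends with at least $-6$.*

*(ii) The run of a poor pentagon gets $3$. Every other run gets at least its demand.*

*(iii) A run gets $0$ only in a cell of type $(1,2)$, $(2,0)$ or $(2,1)$.*

*(iv) If a run with positive bend gets exactly $2$, then one of the following holds: its far edges have a point in common; it lies on a pentagon that pays through its middle port; or it lies on a walk $u\,x_1\,u'\,x_2\,x_3$ that pays through the port $x_2x_3$.*

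**Proof** We consider four kinds of walks.

*Inner walks.* By (1), an inner walk holds at least $6p+6$ after Step 2. It gives $6$ to each run, or $6$ to its island if it is a shore.

*Outer walks without runs.* If $q=0$, then $j\ge3$. The charge is at least $-6$, and it is at least $0$ after Step 2 if the cell has an inner walk.

If $q>0$, all sides are links and their colors alternate, so $q$ is even and $q\ge4$. A box keeps its charge $0$. In every other case $q\ge6$ or the cell has an inner walk, and (1) together with Step 2 leaves a non-negative charge.

*Outer walks with one run.* The run gets the whole charge. Let $x_1,\dots,x_q$ be the crossing corners in order, starting after the run. The bend is $-t(x_1)$ if $q=1$, and
$$\tau=t(x_2)+\dots+t(x_{q-1})\qquad\text{if }q\ge2.$$
So the demand is $0$ for $q\le2$, and at most $2(q-2)$ for $q\ge3$. If the cell has an inner walk, the share is at least $2(q+j)\ge4$, and $2(q+j)$ exceeds the demand. Otherwise the cell has a type $(q,j)$.

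* If $q=1$, then $j\ge2$ by the Fact and Condition (1). The share is $2j-4\ge0$.
* If $q\ge2$ and $j\ge1$, the share is at least $2(q+j-3)\ge2(q-2)$.
* A tip has charge $-1$ and receives $1$.
* A kite has charge $2$ and pays nothing.
* A pentagon has charge $5$. If its middle port is wide, then $\tau<\pi$ and the share is at least $2$. If its middle port is narrow, the demand is $4$. The share is then $3$ if the pentagon is poor, and at least $4$ if it is not.
* A cell of type $(5,0)$ has charge $8$. If $x_2x_3$ or $x_3x_4$ is wide, then $\tau<2\pi$ and the share is at least $4$. Otherwise the share is at least $6$.
* If $q\ge6$, the share is at least $6$ by (1).

This gives (ii) and (iii) for these runs. A positive bend with share $2$ occurs in only two situations. Either $q=3$, and then the far edges cross at $x_2$, or the cell is a pentagon that pays through all three ports. This gives (iv).

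*Outer walks with $p\ge2$ runs.* Put $m=q+j\ge p$. By (1), at least $6p-2(6-m)$ units are available. Call a crossing corner *remote* if neither of its neighbors on the walk is a vertex corner, and *shared* if both are. Since the turns sum to $2\pi$,
$$\sum_R\tau(R)=2\pi(p-1)+\sum_{x\text{ remote}}t(x)-\sum_{x\text{ shared}}t(x).\tag{2}$$

If $m\ge6$, every run gets $6$.

If $m=5$, there are at most two remote corners. By (2), some run has bend less than $2\pi$. It gets $4$, and the others get $6$.

Let $m=4$. There is at most one remote corner. If two runs have bend less than $2\pi$, they get $4$ each and the others get $6$. Otherwise $p-1$ runs have bend at least $2\pi$, and they get $6$ each. By (2), the remaining run $R$ has bend less than $\pi$.

* If there is no remote corner, then $\tau(R)\le0$, and $R$ gets $2$.
* If there is a remote corner, the walk is $u\,x_1\,u'\,x_2\,x_3\,x_4$, with charge $10$ and two ports. By symmetry let $R=u'$. Then $t(u')+t(x_2)+t(x_3)=\tau(u)\ge2\pi$, so $x_2x_3$ is narrow. At least $9$ units are available, and $R$ gets $3$.

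For $m\le3$ there are four possible walks.

* The walk $u_1x_1u_2x_2u_3x_3$ has charge $12$ and no port. Here $\tau(u_1)+\tau(u_2)=2\pi+t(u_3)-t(x_1)<3\pi$, and similarly for the other pairs. If all bends are less than $2\pi$, we give $4,4,4$. Otherwise two bends are less than $\pi$. These two runs get $3$ each, and the third gets $6$.
* The walk $u\,x_1\,u'\,x_2\,x_3$ has charge $7$ and one port. Each bend is a sum of two turns, so it is less than $2\pi$. By (2), some bend is less than $\pi$. That run gets $2$ if the walk pays through its port, and $3$ if it does not. The other run gets $4$.
* The walk $u\,x_1\,u'u''\,x_2$ has charge $6$ and no port. The run $u$ has bend $t(u')+t(u'')<2\pi$ and gets $4$. The other run has bend $t(u)<\pi$ and gets $2$. Both of its far edges end at $u$.
* The walk $u\,x_1\,u'\,x_2$ has charge $4$ and no port. Both bends are less than $\pi$, and both runs get $2$. The far edges of each run end at the other run.

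In all these cases each share is at least $2$ and at least the demand, and (iv) holds. □

An island *collects* the shares of its runs or, if it has no runs, the six units from its shore.

**Lemma 4** *Under Conditions (1) and (2), $|G|\le N-3+\lfloor i/2\rfloor$. If every island collects at least $6$, then $|G|\le N-3$. An island that collects less than $6$ has one run on a poor pentagon, one further run with positive bend and share $2$, and share $0$ on all other runs.*

**Proof** Suppose an island collects less than $6$. By Lemma 2 and Lemma 3(ii), one of its runs lies on a poor pentagon. This run has share $3$ and bend less than $2\pi$. By Lemma 2, another run has positive bend, and its share is at least $2$. So the island collects exactly $5$, in the manner stated.

The exceptional cells in Lemma 3(i) are bounded faces of $(S,U)$ that contain no crossing. Some bounded face of $(S,U)$ does contain a crossing, so there are at most $\varphi-1$ exceptional cells. If $k'$ islands collect only $5$, Lemma 1 gives
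$$2(N-|G|)+6k-6\varphi\ \ge\ 6k-k'-6(\varphi-1).$$
Thus $|G|\le N-3+k'/2$, and $k'\le i$. □

### 2.3 Choosing the active strips

We need one geometric observation.

**Lemma 5** *Suppose a strip joins a port of a kite either to the port of a tip, or to the middle port of a pentagon whose side ports are wide. Then some crossing of $G$ has an empty quarter. In the case of a tip, the base of this quarter is in $G$.*

**Proof** Let $f,g$ be the rails of the strip, and let $c$ be the vertex corner of the kite. One of the two sides of the kite next to the port is a stub, say on $f$. Then $c$ is an endpoint of $f$, and the other stub of the kite leads from $c$ to a crossing $z$ on $g$. Let $v$ be the vertex corner of the cell at the other end of the strip. Glue this cell, the boxes of the strip and the kite along the links of the strip. The resulting open region contains no point of $S$.

In the case of a tip, $f$ and $g$ both end at $v$, and the region is the interior of the triangle $vcz$. This is a quarter of the crossing at $z$, with base $f$.

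In the case of a pentagon, the turns at its four crossing corners sum to less than $2\pi$. So its turn at $v$ is positive, and it is convex. Let its stubs end at $y\in f$ and $y'\in g$. The pentagon and the boxes form a convex polygon. The kite lies on the other side of the line through its port, because its corners at the ends of the port are convex.

The glued region is therefore a simple polygon $v\,y\,c\,z\,y'$, all of whose corners except possibly $c$ are convex. Shortest paths in a simple polygon bend only at reflex corners, so the whole polygon is visible from $c$. Hence it contains the triangle $vyc$, which is a quarter of the crossing at $y$. □

**Proof of Theorem 1** We first prove (c) and (a). The hypothesis of (a) implies that of (c), so assume the latter. Declare a strip active unless its wide port is on a kite.

A cell of type $(1,1)$ would be an empty quarter with its base in $G$, so Condition (1) holds. Condition (2) follows from Lemma 5. Lemma 4 now gives (c).

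The middle port of a poor pentagon is narrow and its strip is inactive, so this strip ends at a kite. Both side ports are wide. Under the hypothesis of (a), Lemma 5 therefore shows that there is no poor pentagon. Lemma 4 gives (a).

For (b), declare a strip active if and only if its rails have a common endpoint. A cell of type $(1,j)$ exhibits two crossing edges at distance at most $j$. So types $(1,1)$ and $(1,2)$ do not occur, and Condition (1) holds.

The strip of a tip is active. At a port of a kite, one rail $f$ ends at the vertex $c$ of the kite, and the other rail $g$ is crossed by an edge $e$ that ends at $c$. If $f$ and $g$ had a common endpoint, then $e$ and $g$ would have distance one. So Condition (2) holds.

Suppose an island collects less than $6$. By Lemma 4, it has a run $P$ on a poor pentagon and a run $R$ with positive bend and share $2$, and its other runs have share $0$. The far edges $f,g$ of $P$ are the rails of the middle port of the pentagon. They have the same color and, since that strip is inactive, no common endpoint. Thus $f$ and $g$ are disjoint.

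By Lemma 3(iii), every run of the island other than $P$ and $R$ lies in a cell of type $(2,0)$ or $(2,1)$. The two far edges of such a run coincide. Following the shore from $P$ in both directions, we conclude that the far edges of $R$ are also $f$ and $g$.

Now apply Lemma 3(iv) to $R$.

* The first alternative fails because $f$ and $g$ are disjoint.
* The second would give an active strip with rails $f,g$, so it fails for the same reason.
* In the third, the rails of $x_2x_3$ have a common endpoint. One of them ends at $u$ and the other at $u'$. So the two edges that cross at $x_1$ have distance at most two, contrary to the hypothesis.

Hence every island collects at least $6$, and Lemma 4 gives (b). □

**Remark.** The bound in (a) is attained. Take a convex quadrilateral with its sides and both diagonals. Put a point in each quarter and join it to the ends of the base. Then $|G|=14$ and $N=17$. □

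## 3 Applications in triangulations

We keep the notation $S$, $i$ and $N$, and the assumption that no three points of $S$ are collinear.

### 3.1 Local matching theorems

**Theorem 2** *Let $T_1$ and $T_2$ be triangulations of $S$.*

*(a) There is a perfect matching between $T_1$ and $T_2$ in which matched edges either coincide, or cross and have an empty quarter.*

*(b) There is a perfect matching between $T_1$ and $T_2$ in which matched edges either coincide, or cross and have distance at most two in $T_1\cup T_2$.*

*(c) There is a matching of size at least $N-\max\{0,\lfloor i/2\rfloor-3\}$ in which matched edges either coincide, or cross and have an empty quarter whose base is in $T_1\cup T_2$.*

**Proof** For each part, form the bipartite graph $H$ with sides $T_1$ and $T_2$ whose edges are the permitted pairs. Put $s=0$ in (a) and (b), and $s=\max\{0,\lfloor i/2\rfloor-3\}$ in (c). By the deficiency form of the König–Hall theorem [Bol79], $H$ has a matching of size $N-s$ provided that $|A|+|B|\le N+s$ whenever no edge of $H$ joins $A\subseteq T_1$ to $B\subseteq T_2$.

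Given such sets, let $G$ consist of $A$, $B$ and the hull edges. Identical edges form a permitted pair, so $A\cap B=\emptyset$ and $|A|+|B|\le|G|$. If $G$ has no crossing, then $|G|\le N$.

Otherwise, every crossing of $G$ involves an edge of $A$ and an edge of $B$, and this pair is not permitted. Since $G\subseteq T_1\cup T_2$, the graph $G$ is biplane, and distances in $G$ are at least those in $T_1\cup T_2$. The corresponding part of Theorem 1 gives $|G|\le N+s$. □

Since $N=2h+3i-3$, the matching in (c) always covers more than five sixths of the edges. When there are few interior points, it is perfect.

**Corollary 1** *If $i\le7$, and in particular if $S$ is in convex position, there is a crossing matching in which every crossing pair has an empty quarter with its base in $T_1\cup T_2$.* □

The three spare edges in Theorem 1 also allow some pairs to be prescribed.

**Corollary 2** *Any $r\le3$ pairs of a crossing matching $M$ extend to a perfect matching whose other pairs are as in Theorem 2(a). They also extend to one whose other pairs are as in Theorem 2(b).*

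**Proof** Delete the $r$ pairs, with their vertices, from $H$, and repeat the preceding proof. If $G$ has a crossing, then $|A|+|B|\le N-3\le N-r$. If it has none, then no remaining pair of $M$ has its first member in $A$ and its second in $B$. So again $|A|+|B|\le N-r$. □

The next three remarks rule out some other natural strengthenings.

**Remark.** One cannot require all four quarters to be empty. Take a convex pentagon $abcde$ and an interior point $z$ very close to the midpoint of $ab$. Let both triangulations contain the hull edges, $za$ and $zb$. Complete $T_1$ with $ac,ad,zc$, and complete $T_2$ with $bd,be,ze$. In any crossing matching, one of $ac,ad$ is matched with one of $bd,be$. The quarter of this pair with base $ab$ contains $z$. □

**Remark.** One cannot require matched edges to be sides of triangles that share a vertex, which would be the literal analogue of [CX95, Theorem 6]. Nor can one require their crossing to be among the first $m$ crossings from an end of either edge, for any fixed $m$.

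Take a convex polygon with vertices $a,b,c,d$ in this order, separated by groups $P_{ab},P_{bc},P_{cd},P_{da}$ of $m\ge1$ further vertices each. Let $T_1$ contain $ac,bc,da$, all edges from $c$ to $P_{ab}$, and all edges from $a$ to $P_{cd}$. Let $T_2$ contain $bd,ab,cd$, all edges from $d$ to $P_{bc}$, and all edges from $b$ to $P_{da}$. Complete both triangulations arbitrarily.

The $m$ diagonals of $T_2$ with both ends in $P_{ab}\cup\{a,b\}$ cross only the $m$ edges from $c$ to $P_{ab}$, so these two sets are matched with each other. The same argument applies at the other three groups. Hence every crossing matching pairs $ac$ with $bd$. Each of these two edges has $m$ crossings on either side of their common point. Moreover, no triangle of $T_1$ on $ac$ shares a vertex with a triangle of $T_2$ on $bd$. □

**Remark.** In an abstract constrained independence system, the circuits between two bases can form any bipartite graph $H$ that has a perfect matching. This follows from a standard construction of well-covered graphs.

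Let the perfect matching be $a_1b_1,\dots,a_mb_m$. Add elements $c_1,\dots,c_m$, and take as circuits the edges of $H$ and all pairs $\{a_l,c_l\}$ and $\{b_l,c_l\}$. Every maximal independent set has exactly one element in each triple $\{a_l,b_l,c_l\}$, so the system is constrained. The two sides of $H$ are bases, and the circuits between them are the edges of $H$. □

### 3.2 A lower bound for the minimum weight triangulation

Let $w(e)$ be the length of an edge $e$, and let $\mathrm{mwt}(S)$ be the least total length of a triangulation of $S$. Finding such a triangulation is NP-hard [MR08].

Fix a triangulation $T$. The assignment bound of [AART95, AAC+96] is the minimum $\lambda(T)$ of $\sum_{e\in T}w(g(e))$ over all injections $g:T\to E(S)$ such that $g(e)$ equals or crosses $e$. Define $\lambda^*(T)$ in the same way, but allow only crossings that have an empty quarter. This is again an assignment problem of polynomial size.

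**Theorem 3** *For every triangulation $T$ of $S$,*
$$\lambda(T)\le\lambda^*(T)\le\mathrm{mwt}(S).$$
*The first inequality is strict for some $S$ and $T$.*

**Proof** The first inequality holds by definition. The second follows from Theorem 2(a), applied to $T$ and a minimum weight triangulation.

For strictness, take $a=(-4,0)$, $b=(4,0)$ and the four points $(\pm2,0.02)$ and $(\pm1,-0.02)$. Add a cluster of nine points very close to $(0,0.1)$ and another very close to $(0,-0.1)$. Perturb these $24$ points slightly so that no three are collinear, and let $T$ contain $ab$.

The $81$ edges between the clusters cross $ab$ and are shorter than $1/2$. None of these crossings has an empty quarter. The edge $ab$, and every other edge that crosses it, is longer than $1/2$. So an optimal injection $g$ for $\lambda^*(T)$ has $w(g(ab))>1/2$. Since $N<72$, some edge between the clusters is not used by $g$. Assigning it to $ab$ shows that $\lambda(T)<\lambda^*(T)$. □

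## 4 Conclusion and related work

We have shown that the edge matching between two triangulations can be made local, either geometrically or in the graph $T_1\cup T_2$. Parts (a) and (b) of Theorem 2 use different choices of active strips, and we have not proved that one matching can satisfy both. We also do not know whether distance two can always be replaced by distance one; Corollary 1 gives this for at most seven interior points. The poor pentagons are the only obstacle in our proof to either improvement.

The hypothesis of Theorem 1(b) says that $G$ has no self-intersecting path of length at most four. Such conditions have been studied for general geometric graphs. Pach, Pinchasi, Tardos and Tóth [PPTT04] showed that the maximum number of edges is $\Theta(n\log n)$ when self-intersecting paths of length three are forbidden. Tardos [Tar13] constructed graphs with a superlinear number of edges and no self-intersecting path up to any fixed length. Enclosing these graphs in a large triangle shows that Theorem 1(b) fails without the biplane assumption. Maximal biplane graphs, with no restriction on their crossings, are studied in [GHK+15].
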